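\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\es}{\varnothing}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Lower Bounds on the Length of Debates in Prioritised Default Logic with Randomly Linearised Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Young, Modgil and Rodrigues give a linear bound on the number of iterations of Dung's characteristic function needed to reach the extension of a totally prioritised default theory. We ask how far this number falls if ties in the priority are broken at random, and if every counter-argument inconsistent with what has been accepted so far is discarded. For prerequisite-free defaults under a modular priority with classes of sizes $n_1,\ldots,n_h$, the worst-case expected number of rounds is $\Theta(\sqrt{n_1}+\cdots+\sqrt{n_h})$, with or without discarding. The lower bound is attained by propositional theories of polynomial size. For $n$ unprioritised prerequisite-free defaults and $2\leq d\leq c\sqrt{n/\ln n}$, where $c>0$ is a constant, the worst-case fraction of linearisations that finish in $d$ rounds is $2^{-\Theta(n/d)}$. With prerequisites, there are theories in which all but an exponentially small fraction of linearisations need more than $n/20$ rounds.
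\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Dung's theory of argumentation \cite{Dung95} explains a nonmonotonic inference by an exchange of arguments and counter-arguments. It also measures how long the exchange takes. If $\chi$ is the characteristic function of a framework, then $\chi^d(\es)$ contains the arguments that a proponent can defend within $d$ moves against any opponent (see \cite{MC09} for such games). For agents who reason by talking to each other, $d$ counts rounds of conversation.

Young, Modgil and Rodrigues \cite{YMR16} represent Brewka's \emph{prioritised default logic} (PDL) \cite{Brewka94} in ASPIC$^+$ \cite{MP13} with such conversations in mind. For a total priority, the proof of their Lemma 3.15 bounds the number of rounds by one more than the number of rules left out of the stable extension. This can be linear in the number $n$ of defaults.

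Their construction leaves two freedoms that might shorten the exchange. First, a partial priority may be linearised in any way, so the agents could break ties at random. Second, inconsistent arguments are kept in the framework, because they are never justified \cite[Section 3.4.3]{YMR16}. Such arguments still have to be answered, so the agents could discard them. They could even discard, after each round, every argument inconsistent with what they have already accepted. For unprioritised prerequisite-free defaults whose minimal conflicts are all pairs, the two measures together give $O(\log n)$ rounds with high probability, by a theorem of Fischer and Noever \cite{FN18}.

This paper shows that no such improvement is possible for general conflicts. We define a \emph{debate} to be any sound procedure that does not accept an argument while a defeater remains consistent with the arguments accepted earlier. Our main result constructs polynomial-size propositional theories with $n$ prerequisite-free defaults in which, under almost every linearisation, the extension contains at least $n/2$ consequents but no debate of $c\sqrt n$ rounds establishes more than $n/4$. Here $c>0$ is an absolute constant. For unprioritised prerequisite-free theories, Dung's unmodified iteration always finishes in $O(\sqrt n)$ expected rounds. Hence discarding arguments gains only a constant factor in the worst case.

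Section \ref{sec:background} recalls the definitions that we take from \cite{YMR16}; our proofs use none of its theorems. Section \ref{sec:main} defines debates, proves the upper bound by the method of Karp, Upfal and Wigderson \cite{KUW88} (Section \ref{sec:upper}), and then proves the \emph{slow debate theorem} (Section \ref{sec:slow}). Section \ref{sec:lift} determines the worst-case expected length for each modular priority on prerequisite-free defaults, and shows that prerequisites bring back the linear bound. Section \ref{sec:conclusions} discusses related work and the questions that remain.

\section{Background}\label{sec:background}

\subsection{Notation and Tools}

We write $-$ for set difference and $X+v$ for $X\cup\{v\}$. A set \emph{misses} another if they are disjoint, and \emph{meets} it otherwise.

An \emph{independence system} on a finite set $D$ is a non-empty family $\I$ of subsets of $D$ that is closed under taking subsets. Its members are \emph{independent} and all other sets are \emph{dependent}. Given a total order on $D$, the \emph{greedy set} $G$ is obtained by scanning $D$ from greatest to least and keeping each element that preserves independence. It is a maximal independent set. \emph{Earlier} always means greater in the order, and $G[z]$ denotes the set of the $z$ earliest elements of $G$.

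We use two standard Chernoff bounds. If $Z$ is binomial and $0<\varepsilon<1$, then $\Pr[Z\leq(1-\varepsilon)\Ex Z]\leq e^{-\varepsilon^2\Ex Z/2}$. If $m$ events are revealed in turn, each with probability at most $q$ given everything revealed before, then for $\theta\geq q$,
\begin{align}\label{eq:chernoff}
\Pr[\text{at least $\theta m$ of them occur}]\leq(eq/\theta)^{\theta m}.
\end{align}
The next result is needed only to make our theories small.

\begin{thm}\label{thm:braverman}
(Braverman \cite{Braverman10}) For every $\Delta$ there is a constant $a$ with the following property. Take a Boolean circuit with unbounded fan-in, depth $\Delta$ and size $M\geq2$, and let $0<\varepsilon\leq1/2$ and $t\geq(\log_2(M/\varepsilon))^a$. Replacing independent uniform input bits by $t$-wise independent uniform bits changes the acceptance probability by at most $\varepsilon$.
\end{thm}

\subsection{Prioritised Default Logic}

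A \emph{prioritised default theory} (PDT) $T=\langle D,W,<\rangle$ has a finite set $D$ of closed normal defaults $\frac{\theta:\phi}{\phi}$, a consistent set $W$ of facts, and a strict partial order $<$ on $D$ in which greater defaults have priority. We put $n:=|D|$. A default is \emph{active} in a deductively closed set that contains its prerequisite $\theta$ but neither $\phi$ nor $\neg\phi$.

Replacing $<$ by a linearisation $<^+$ gives a \emph{linearised} PDT (LPDT) $T^+$. Its \emph{extension} $E$ is built from $Th(W)$ by adding the consequent of the greatest active default and closing deductively, until no default is active. A \emph{random linearisation} is uniformly distributed unless we say otherwise. A theory is \emph{prerequisite-free} if all its defaults have the form $\frac{:\phi}{\phi}$, as in preferred subtheories \cite{Brewka89}.

\subsection{The ASPIC\texorpdfstring{$^+$}{+} Instantiation}

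In \cite[Section 3]{YMR16}, the arguments of $T^+$ are finite derivations from the axioms $W$. The strict rules are those of classical logic. Each default gives a defeasible rule $(\theta\Rightarrow\phi)$, whose antecedent is empty if there is no prerequisite, and we identify the default with its rule. $Conc(A)$ is the conclusion of an argument $A$ and $DR(A)$ is its set of defeasible rules. Both extend to sets of arguments. $Args(R)$ is the set of arguments $A$ with $DR(A)\subseteq R$.

The \emph{structure-preference order} $<_{SP}$ lists the rules from greatest to least as follows. If $R$ has been listed, the next rule is the $<^+$-greatest one outside $R$ whose antecedent is empty or is concluded in $Args(R)$. In all our theories every rule is eventually listed. Rules with the same antecedent keep their relative order, so $<_{SP}$ equals $<^+$ in a prerequisite-free theory. Arguments are compared by
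\begin{align}\label{eq:pref}
A\prec B\Leftrightarrow(\exists x\in DR(A)-DR(B))(\forall y\in DR(B)-DR(A))\;x<_{SP}y.
\end{align}
$A$ \emph{defeats} $B$ if $B$ has a subargument $B'$ with a defeasible top rule such that $Conc(A)$ is the contrary (the negation) of $Conc(B')$ and $A\not\prec B'$.

The set $\chi(S)$ consists of the arguments all of whose defeaters are defeated by members of $S$. The function $\chi$ is monotonic. A set is \emph{stable} if the arguments it defeats are exactly those outside it. Every stable set contains all the iterates $\chi^d(\es)$ \cite{Dung95}.

\section{From Characteristic Functions to Debates}\label{sec:main}

\subsection{Debates}

Let $T^+$ be an LPDT with extension $E$. An argument $B$ is \emph{compatible} with a set $S$ of arguments if $W$, together with the consequents of all rules in $DR(B)\cup DR(S)$, is consistent. A \emph{debate} of length $d$ is a sequence $\es=S_0\subseteq S_1\subseteq\cdots\subseteq S_d$ of subargument-closed sets such that
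\begin{enumerate}
\item[(D1)] $Conc(S_d)\subseteq E$, and
\item[(D2)] for $j<d$, no argument compatible with $S_j$ defeats a member of $S_{j+1}$.
\end{enumerate}
The debate is \emph{finished} if $Conc(S_d)=E$. We write $\delta^*(T^+)$ for the least length of a finished debate, and $\delta(T^+)$ for the least $d$ with $Conc(\chi^d(\es))=E$. Either is $\infty$ if no such number exists.

An argument defeated by a member of $S$ is incompatible with $S$, so the iterates of $\chi$ satisfy (D2). They are also subargument-closed. Therefore
\[
\delta^*(T^+)\leq\delta(T^+).
\]
Condition (D2) still holds if we remove inconsistent arguments, as in \cite{WP15}, or remove in each round all arguments incompatible with the previous round. It also still holds if we add defeats between incompatible arguments, in the manner of the generalised rebuttals of \cite{HS17}. A lower bound on $\delta^*$ therefore applies to all these modifications.

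\begin{eg}
Let $W=\es$ and $\frac{:b}{b}<^+\frac{:\neg a}{\neg a}<^+\frac{:a}{a}$. The argument $[\Rightarrow b]$ is defeated by a derivation of $\neg b$ from $a$ and $\neg a$. Dung's iteration must accept $[\Rightarrow a]$ before it can answer this, and $\delta=2$. A debate may ignore the inconsistent defeater, and $\delta^*=1$.
\end{eg}

\subsection{Objections}\label{sec:objections}

For the rest of Section \ref{sec:main}, theories are prerequisite-free, and $\phi_v$ is the consequent of $v\in D$. Call $X\subseteq D$ independent if $W\cup\{\phi_v\mid v\in X\}$ is consistent. If $G$ is the greedy set, then $E=Th(W\cup\{\phi_v\mid v\in G\})=Conc(Args(G))$.

\begin{lem}\label{lem:defeat}
If all members of $U$ are earlier than $v$ and $U+v$ is dependent, then a member of $Args(U)$ defeats $[\Rightarrow\phi_v]$. Conversely, if $B$ defeats $[\Rightarrow\phi_v]$, then $DR(B)+v$ is dependent and contains nothing later than $v$.
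\end{lem}
\begin{proof}
$Args(U)$ concludes the contrary of $\phi_v$ exactly when $U+v$ is dependent. By Equation \ref{eq:pref}, $B\prec[\Rightarrow\phi_v]$ fails if all rules of $B$ are earlier than $v$, and holds if one of them is later than $v$.
\end{proof}

An \emph{objection} to $v$ relative to $R$ is a set $U$ of defaults earlier than $v$ such that $U+v$ is dependent and $U\cup R$ is independent. For $R\subseteq G$ we define
\[
\Gamma(R):=\{v\in G\mid\text{there is no objection to $v$ relative to $R$}\}.
\]
The operator $\Gamma$ is monotonic and depends only on the independence system and the order. It describes the fastest possible debate.

\begin{lem}\label{lem:gamma}
Every debate satisfies $DR(S_j)\subseteq\Gamma^j(\es)$ for all $j$. Conversely, the sets $S_j:=Args(\Gamma^j(\es))$ for $1\leq j\leq d$ form a debate.
\end{lem}
\begin{proof}
Let $v\in DR(S_{j+1})$. Then $[\Rightarrow\phi_v]\in S_{j+1}$, so $\phi_v\in E$ by (D1), and $v\in G$ because $G$ is maximal. By Lemma \ref{lem:defeat}, an objection to $v$ relative to $DR(S_j)$ would give a defeater compatible with $S_j$, contrary to (D2). So $DR(S_{j+1})\subseteq\Gamma(DR(S_j))$, and the first claim follows by induction.

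For the converse only (D2) needs checking. If $B$ is compatible with $S_j$ and defeats $[\Rightarrow\phi_v]$, then $DR(B)-\{v\}$ is an objection to $v$ relative to $\Gamma^j(\es)$. Hence $v\notin\Gamma^{j+1}(\es)$.
\end{proof}

The first claim does not depend on the particular preference in Equation \ref{eq:pref}. Take any assignment of preferences to prerequisite-free LPDTs under which some stable set concludes exactly the extension. Suppose it is \emph{context-independent} (compare \cite{Dung16}): deleting defaults that two arguments do not use leaves their comparison unchanged. Let $U$ be an objection to $v$, and keep only the defaults in $U+v$. The extension of this smaller theory omits $\phi_v$, so its stable set contains a defeater $B$ of $[\Rightarrow\phi_v]$. As $B$ does not defeat itself, $B\in Args(U)$. By context independence $B$ is also a defeater in the full theory, which is all that the proof used. Our lower bounds for prerequisite-free theories therefore hold for every such preference.

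We will specify theories through their independence systems. Take $\phi_v:=x_v$ for distinct atoms $x_v$. We say that $W$ \emph{encodes} $\I$ if the sets $\{v\mid x_v\text{ is true}\}$, taken over the models of $W$, are exactly the members of $\I$. The independence system of the theory is then $\I$. Moreover, if $R\in\I$, then $Args(R)$ concludes $x_v$ only for $v\in R$. If $\I$ is recognised by a nondeterministic Boolean circuit, then adding an atom for each gate and each guessed bit gives an encoding of size polynomial in that of the circuit.

\subsection{An Upper Bound for Dung's Iteration}\label{sec:upper}

The argument in this section adapts the random prefix method of \cite{KUW88}. Given an initial segment $X$ of $G$, call $u\notin X$ \emph{alive} if $X+u$ is independent.

\begin{lem}\label{lem:prefix}
Let $Y$ be an initial segment of the alive defaults such that $X\cup Y$ is independent. Then $X\cup Y$ is an initial segment of $G$, and $Args(X\cup Y)\subseteq\chi(Args(X))$.
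\end{lem}
\begin{proof}
Alive defaults are later than all members of $X$, and the greedy scan rejects every default outside $X$ that is not alive. So it accepts $Y$ next.

Let $B$ defeat $[\Rightarrow\phi_v]$, where $v\in X\cup Y$. By Lemma \ref{lem:defeat}, $B$ uses some $u\notin X\cup Y$ earlier than $v$. This $u$ is not alive. Let $U$ be the set of members of $X$ earlier than $u$. If $U=X$, then $U+u$ is dependent because $u$ is not alive. Otherwise $U+u$ is dependent because the scan rejected $u$ while holding $U$. By Lemma \ref{lem:defeat}, a member of $Args(X)$ defeats $B$.
\end{proof}

A \emph{phase} replaces $X$ by $X\cup Y$ for the longest such $Y$. Starting from $\es$, the phases reach $G$ when nothing is alive. We have $Args(\es)\subseteq\chi(\es)$, and $Args(G)$ is stable by Lemma \ref{lem:defeat}. Hence $\delta$ is at most one more than the number of phases.

\begin{lem}\label{lem:phase}
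Suppose $a\geq1$ defaults are alive and are in uniformly random order, and let $\gamma>0$. With probability at least $16^{-\gamma}$, the number $a'$ alive after one phase satisfies $\sqrt{a'}\leq\max\{0,\sqrt a-\sqrt\gamma/2\}$.
\end{lem}
\begin{proof}
If $a<4\gamma$, fix a maximal set $Y$ of alive defaults with $X\cup Y$ independent. It comes first with probability $1/\binom{a}{|Y|}\geq2^{-a}\geq16^{-\gamma}$, and then $a'=0$.

Otherwise put $g:=\sqrt{\gamma a}\leq a/2$. Reveal the $a$ defaults in order, adding each to $X$, until at least $g$ of them have ceased to be alive. This fails only if a revealed default is no longer alive. The first step cannot fail. There are fewer than $g$ further steps, and after $j$ additions the next step fails with probability at most $(g-j)/(a-j)\leq g/a$. So we succeed with probability at least $(1-g/a)^g\geq4^{-g^2/a}=4^{-\gamma}$. In that case $\sqrt{a'}\leq\sqrt{a-g}\leq\sqrt a-\sqrt\gamma/2$.
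\end{proof}

\begin{thm}\label{thm:upper}
Let $T$ be a prerequisite-free PDT with $n\geq1$ defaults and empty priority. A random linearisation satisfies $\Ex\,\delta\leq10\sqrt n+1$, and $\Pr[\delta\leq d+1]\geq2^{-16n/d}$ for every integer $d\geq1$.
\end{thm}
\begin{proof}
The defaults alive after a phase have not been revealed, so their order is still uniform. With $\gamma=1/4$, each phase achieves the decrease in Lemma \ref{lem:phase} with probability at least $1/2$, and $\lceil4\sqrt n\rceil$ such decreases leave nothing alive. The expected number of phases is thus at most $2\lceil4\sqrt n\rceil\leq10\sqrt n$. With $\gamma=4n/d^2$, it suffices that the first $d$ phases achieve the decrease, which has probability at least $16^{-\gamma d}=2^{-16n/d}$.
\end{proof}

\subsection{The Slow Debate Theorem}\label{sec:slow}

We build an independence system in \emph{levels}. Each level is a large collection of random subsets of $D$, called \emph{holes}. A set is independent if it misses at least one hole at every level. As the greedy set grows it meets the holes of a level one after another, and must then reject the whole of the last survivor. Shortly before this happens there are still so many survivors that every later default lies in one of them. These survivors supply objections, so a debate has to resolve the levels one at a time.

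Holes of a single size would lose a logarithmic factor. Many survivors can disappear quickly only if they are large, but rejecting a large hole uses up many defaults. We therefore mix sizes. The largest holes supply the objections, and successively smaller holes are timed to outlive them.

\subsubsection{A Random Independence System}

Put $c:=2^{-33}$. Let $d$ be an integer with $1\leq d\leq c\sqrt n$, and assume throughout that $n$ exceeds a suitable absolute constant. Put $m:=2d$, and choose integer powers of two $p$ and $b$ with
\[
\frac1{32m}<p\leq\frac1{16m},\qquad\frac n{32m}<b\leq\frac n{16m}.
\]
Put $\kappa:=pb$ and $p_k:=4^kp$. Let $K\geq0$ be the least integer with $4^K\kappa\geq3\ln n$. Then
\begin{gather}
\kappa>\frac{n}{1024m^2},\qquad100\leq\kappa\leq n,\qquad b\geq\sqrt n,\label{eq:par1}\\
4^K\leq\max\Big\{1,\frac{12\ln n}{\kappa}\Big\},\qquad e^{p_Kb}\geq n^3,\qquad\frac1n\leq p_K\leq\frac18,\label{eq:par2}
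\end{gather}
and $2^{K+1}$ divides $b$. Define the integers
\[
s_i:=4b(i-1),\qquad z_{i,k}:=s_i+b+2^{-k}b,\qquad\sigma_{i,k}:=\tfrac12(z_{i,k}+z_{i,k-1}),
\]
where $k$ ranges from $-1$ to $K$ in $z_{i,k}$ and from $0$ to $K$ in $\sigma_{i,k}$. Note that $s_i+b\leq\sigma_{i,k}\leq s_i+5b/2$, that $z_{i,k}\leq s_{i+1}$, and that $s_{m+1}\leq n/4$.

For $1\leq i\leq m$ and $0\leq k\leq K$, the family $\C_{i,k}$ is a list of $\lceil(1-p_k)^{-\sigma_{i,k}}\rceil$ holes. Each of these holes contains each default with probability $p_k$, and all choices are independent. Level $i$ consists of $\C_{i,0},\ldots,\C_{i,K}$. Let $\I_i$ contain the sets that miss a hole at each of the levels $1,\ldots,i$. Thus $\I_0$ is the power set of $D$, and our system is $\I:=\I_m$.

A fixed set $X$ misses each hole of $\C_{i,k}$ with probability $(1-p_k)^{|X|}$. The union bound and independence respectively give, for $x\geq0$,
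\begin{align}
|X|\geq\sigma_{i,k}+x&\ \Rightarrow\ \Pr[X\text{ misses some hole of }\C_{i,k}]\leq2e^{-p_kx},\label{eq:late}\\
|X|\leq\sigma_{i,k}-x&\ \Rightarrow\ \Pr[X\text{ meets every hole of }\C_{i,k}]\leq\exp(-e^{p_kx})\leq e^{-p_kx}.\label{eq:early}
\end{align}

Until Section \ref{sec:statement} we fix a total order on $D$, so that only the holes are random. Let $G_i$ be the greedy set of $\I_i$ and let $G:=G_m$. For $j\leq i$,
\begin{align}\label{eq:agree}
G_j[z]\in\I_i\ \Rightarrow\ G_i[z]=G_j[z].
\end{align}
Indeed, until $G_j[z]$ is complete the two scans make the same decisions. A default rejected in $\I_j$ is rejected in the smaller system $\I_i$, and a default accepted in $\I_j$ produces a subset of $G_j[z]$.

\subsubsection{The Greedy Set is Large}

Call $\C_{i,k}$ \emph{punctual} if $G_{i-1}[z_{i,k}]$ misses one of its holes and $G_{i-1}[z_{i,k-1}]$ meets all of them. If $|G_{i-1}|<s_{i+1}$, we declare it punctual. Consider the following events.
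\begin{enumerate}
\item[(E1)] For every $i$, every set of size at most $s_i$ misses a hole of level $i$.
\item[(E2)] For all $i$ and $k$, every hole of $\C_{i,k}$ has size at most $4p_kn$.
\item[(E3)] For every $k$, at most $8^{-k-1}m$ of the families $\C_{1,k},\ldots,\C_{m,k}$ are unpunctual.
\end{enumerate}

\begin{lem}\label{lem:events}
The events (E1), (E2) and (E3) fail with probabilities at most $m2^ne^{-n^3}$, $2m(K+1)e^{-pn}$ and $(K+1)\exp(-\kappa m4^{-K}/32)$ respectively.
\end{lem}
\begin{proof}
For (E1), apply Equation \ref{eq:early} with $k=K$ and $x=b$ to every level and every set.

For (E2), a hole $C$ of $\C_{i,k}$ has $\Ex\,e^{|C|}\leq e^{(e-1)p_kn}$. So it is too large with probability at most $e^{-2p_kn}$. The family has at most $2(1-p_k)^{-n/4}\leq2e^{p_kn/2}$ holes, and the union bound applies.

For (E3), reveal the levels in order. The set $G_{i-1}$ is determined by the levels before $i$. By Equations \ref{eq:late} and \ref{eq:early} with $x=2^{-k-1}b$, the family $\C_{i,k}$ is unpunctual with conditional probability at most $q:=3\exp(-2^{k-1}\kappa)$. Put $\theta:=8^{-k-1}$. As $\kappa\geq100$, we have $eq/\theta\leq\exp(-2^{k-2}\kappa)$. By Equation \ref{eq:chernoff}, the requirement for this $k$ fails with probability at most $\exp(-\kappa m4^{-k}/32)$. Now sum over $k$.
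\end{proof}

\begin{lem}\label{lem:large}
If (E1)--(E3) hold, then $|G_i|\geq n/2$ for $0\leq i\leq m$.
\end{lem}
\begin{proof}
We use strong induction on $i$, starting from $G_0=D$. Let $1\leq j\leq i$. By induction $|G_{j-1}|\geq n/2\geq s_{j+1}$. Let $k_j\in\{0,\ldots,K+1\}$ be least such that $\C_{j,k}$ is punctual for all $k$ with $k_j\leq k\leq K$. As $G_i\in\I_i$, the set $G_i$ misses a hole $C_j$ of some family $\C_{j,k}$.

We claim that $k\leq k_j$. This is trivial if $k_j\geq K$. Otherwise put $X:=G_{j-1}[z_{j,k_j}]$. Then $X\in\I_{j-1}$, it misses a hole of level $j$ by punctuality, and it misses a hole of each later level by (E1). So $X\subseteq G_i$ by Equation \ref{eq:agree}. For $k'>k_j$ we have $z_{j,k'-1}\leq z_{j,k_j}$, so punctuality shows that $X$ meets every hole of $\C_{j,k'}$. This proves the claim.

The set $D-(C_1\cup\cdots\cup C_i)$ belongs to $\I_i$ and contains $G_i$, so it equals $G_i$ by maximality. If $k_j\geq1$, then $\C_{j,k_j-1}$ is unpunctual. Hence (E2) and (E3) give
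\[
n-|G_i|\leq4pn\sum_{j=1}^i4^{k_j}\leq4pn\Big(m+\sum_{k\geq0}4^{k+1}8^{-k-1}m\Big)=8pmn\leq\frac n2.\qedhere
\]
\end{proof}

\subsubsection{Barriers}

Suppose $|G_{i-1}|\geq s_{i+1}$ and put $P_i:=G_{i-1}[s_i]$. Among the members of $\I_{i-1}$ that contain $P_i$ and have size $s_{i+1}$, let $Q_i$ be one whose latest element is as early as possible, breaking ties by a fixed rule. Both $P_i$ and $Q_i$ are determined by the levels before $i$.

Level $i$ is a \emph{barrier} if for every $v\notin Q_i$ there is a set $U$, with $P_i\subseteq U\subseteq Q_i$, such that $U$ misses a hole of level $i$ and $U+v$ meets all holes of level $i$. If $|G_{i-1}|<s_{i+1}$, we declare level $i$ a barrier. Our last event is the following.
\begin{enumerate}
\item[(E4)] At least $d$ levels are barriers.
\end{enumerate}

\begin{lem}\label{lem:barrier}
The event (E4) fails with probability at most $e^{-\kappa m/8}$.
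\end{lem}
\begin{proof}
Condition on the levels before $i$, and suppose $|G_{i-1}|\geq s_{i+1}$. A \emph{candidate} is a hole $C$ of $\C_{i,K}$ that misses $P_i$ and has $|C\cap Q_i|\leq b$. Given that $C$ misses $P_i$, the mean of $|C\cap Q_i|$ is $4bp_K\leq b/2$. By Markov's inequality, the number of candidates is binomial with mean
\[
\lambda\geq\tfrac12(1-p_K)^{s_i-\sigma_{i,K}}\geq\tfrac12e^{p_Kb}\geq\tfrac12n^3.
\]
It is at least $\lambda/2$, except with probability $e^{-\lambda/8}$.

A candidate $C$ is \emph{spoilt} if $Q_i-C$ misses another hole in the lists of level $i$. Since $|Q_i-C|\geq s_i+3b$, Equation \ref{eq:late} with $x=b/2$ shows that, given $C$, this has probability at most
\[
\sum_{k\geq0}2e^{-4^k\kappa/2}\leq3e^{-\kappa/2}.
\]
By Markov's inequality, at most $\lambda/4$ candidates are spoilt, except with probability $12e^{-\kappa/2}$.

Suppose then that there are at least $\lambda/4$ unspoilt candidates. Which holes these are depends only on the intersections of the holes with $Q_i$. So each $v\notin Q_i$ lies in none of them with conditional probability at most $e^{-p_K\lambda/4}\leq e^{-n^2/8}$. If $v$ lies in the unspoilt candidate $C$, then $U:=Q_i-C$ has the required properties.

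Level $i$ therefore fails to be a barrier with conditional probability at most
\[
e^{-n^3/16}+12e^{-\kappa/2}+ne^{-n^2/8}\leq13e^{-\kappa/2},
\]
where we used $\kappa\leq n$. Equation \ref{eq:chernoff} with $\theta=1/2$ completes the proof, because $26e\leq e^{\kappa/4}$.
\end{proof}

Call an independence system \emph{slow} for an order if $|G|\geq n/2$ and $|\Gamma^d(\es)|\leq n/4$.

\begin{lem}\label{lem:slow}
If (E1)--(E4) hold, then $\I$ is slow.
\end{lem}
\begin{proof}
By Lemma \ref{lem:large}, $|G|\geq n/2$ and all $P_i$ and $Q_i$ are defined. By (E1) and Equation \ref{eq:agree}, $P_i=G[s_i]$. We claim that if level $i$ is a barrier, then
\begin{align}\label{eq:step}
\Gamma(G[s_i])\subseteq G[s_{i+1}].
\end{align}
Let $v\in G-G[s_{i+1}]$. The set $G[s_{i+1}]$ was one of those from which $Q_i$ was chosen, so $v$ is later than every member of $Q_i$. Take the set $U$ that the barrier provides for $v$. It misses a hole at each level before $i$ because $U\subseteq Q_i$, at level $i$ by its choice, and at each later level by (E1). So $U\cup G[s_i]=U$ is independent, while $U+v$ is dependent. Thus $U$ is an objection to $v$ relative to $G[s_i]$, which proves Equation \ref{eq:step}.

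Let $i_1<\cdots<i_d$ be barriers. By monotonicity and induction on $j$, we have $\Gamma^j(\es)\subseteq G[s_{i_j+1}]$. Hence $|\Gamma^d(\es)|\leq s_{m+1}\leq n/4$.
\end{proof}

\subsubsection{Statement and Proof of the Theorem}\label{sec:statement}

The system $\I$ has exponentially many holes, so it remains to describe it briefly. Put
\[
L:=\max\{1,\ d^2(\ln n)/n\}\leq\ln n.
\]

\begin{lem}\label{lem:small}
For every probability distribution $\mu$ on the total orders of $D$, there is an independence system that is recognised by a nondeterministic circuit of size $n^{O(1)}$ and is slow with $\mu$-probability at least $1-e^{-cn/(dL)}$.
\end{lem}
\begin{proof}
Each $p_k$ is a power of two, so we may decide whether a default lies in a hole by a conjunction of $\log_2(1/p_k)$ uniform bits. Each family has at most $2^n$ holes. Hence each bit can be named by a string of length $2n$ that records the level, the family, the hole, the default and the position in the conjunction.

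For fixed $X$, the statement $X\in\I$ is a constant-depth circuit of size $2^{O(n)}$ in these bits. For a fixed order and fixed sets, the same is true of the statement that $G$ is the greedy set, and of the statement that $R'$ consists of the members of $G$ with no objection relative to $R$. Slowness is a disjunction, over the possible values of $G,\Gamma(\es),\ldots,\Gamma^d(\es)$, of conjunctions of such statements. It is therefore a constant-depth circuit of size $2^{O(n^2)}$. By Theorem \ref{thm:braverman}, for some $t=n^{O(1)}$, using $t$-wise independent bits changes its probability by at most $e^{-n}$.

To obtain such bits, choose a uniformly random polynomial $f$ of degree less than $t$ over the field with $2^{2n}$ elements. Let the bit named $w$ be the first coordinate of $f(w)$. By Lemmata \ref{lem:events}, \ref{lem:barrier} and \ref{lem:slow}, for each fixed order the resulting system fails to be slow with probability at most
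\[
m2^ne^{-n^3}+2m(K+1)e^{-pn}+(K+1)e^{-y}+e^{-\kappa m/8}+e^{-n}\leq5n^2e^{-y},
\]
where $y:=\kappa m4^{-K}/32\leq pn$. Equations \ref{eq:par1} and \ref{eq:par2} give $\kappa m\geq2^{-11}n/d$ and $4^K\leq2^{16}L$. So $y\geq2cn/(dL)\geq2c\sqrt n/\ln n$, and for large $n$ the failure probability is at most $e^{-y/2}\leq e^{-cn/(dL)}$.

Averaging over $\mu$, some fixed $f$ gives a system that is slow with the stated $\mu$-probability. A circuit recognises its members $X$ by guessing the name of one hole at each level and evaluating $f$ to check that $X$ misses it.
\end{proof}

\begin{thm}\label{thm:slow}
(The Slow Debate Theorem) Let $n$ be sufficiently large and let $1\leq d\leq c\sqrt n$ be an integer. Let $D$ consist of $n$ defaults $\frac{:x_v}{x_v}$ with distinct atoms $x_v$, and let $\mu$ be any distribution on the total orders of $D$. There is a consistent set $W$ of propositional facts, of total size $n^{O(1)}$, such that with $\mu$-probability at least $1-e^{-cn/(dL)}$:
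\begin{enumerate}
\item the extension contains at least $n/2$ of the atoms $x_v$, and
\item no debate of length at most $d$ concludes more than $n/4$ of them.
\end{enumerate}
In particular, $\delta\geq\delta^*>d$ with at least this probability.
\end{thm}
\begin{proof}
Let $W$ encode the system of Lemma \ref{lem:small}, as in Section \ref{sec:objections}, and take an order for which it is slow. The extension contains $x_v$ for all $v\in G$. By Lemma \ref{lem:gamma}, a debate of length at most $d$ uses only rules in $\Gamma^d(\es)$, so it concludes $x_v$ only for $v\in\Gamma^d(\es)$.
\end{proof}

\begin{cor}\label{cor:tradeoff}
Let $n$ be sufficiently large and let $2\leq d\leq c\sqrt{n/\ln n}$. Over all prerequisite-free PDTs with $n$ defaults and empty priority, the least fraction of linearisations with $\delta\leq d$ is $2^{-\Theta(n/d)}$. The same holds for $\delta^*$.
\end{cor}
\begin{proof}
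By Theorem \ref{thm:upper}, both fractions are always at least $2^{-32n/d}$. Here $L=1$, so Theorem \ref{thm:slow} gives a theory in which both are at most $e^{-cn/d}$.
\end{proof}

\subsection{Summary}

For unprioritised prerequisite-free theories, Dung's iteration takes $O(\sqrt n)$ expected rounds. In the theories of Theorem \ref{thm:slow} with $d=\lfloor c\sqrt n\rfloor$, every finished debate takes $\Omega(\sqrt n)$ rounds, except for a fraction $e^{-\Omega(\sqrt n/\ln n)}$ of linearisations. Since $\mu$ is arbitrary, no other way of breaking ties avoids the lower bound unless it depends on the facts. That proviso is needed: an order that begins with a maximal independent set has $\Gamma(\es)=G$, although finding such an order already produces an extension.

\section{On Admitting Priorities and Prerequisites}\label{sec:lift}

\subsection{Modular Priorities}

A priority is \emph{modular} if $D$ splits into non-empty classes $D_1,\ldots,D_h$ such that $u<v$ exactly when the class of $v$ has the smaller index. Put $n_j:=|D_j|$. A random linearisation shuffles the classes independently. Empty priorities have $h=1$ and total priorities have $h=n$.

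\begin{thm}\label{thm:modular}
(The Square Root Theorem) There is an absolute constant $c'>0$ such that the following hold for every modular priority and a random linearisation of it.
\begin{enumerate}
\item Every prerequisite-free PDT with this priority has $\Ex\,\delta\leq1+10\sum_j\sqrt{n_j}$.
\item Some propositional prerequisite-free PDT with this priority, of size $n^{O(1)}$, has $\Ex\,\delta^*\geq c'\sum_j\sqrt{n_j}$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Part 1.} Confine each phase to the first class that contains an alive default. Lemma \ref{lem:prefix} still applies, and Lemma \ref{lem:phase} applies to the alive defaults of that class. As in Theorem \ref{thm:upper}, the expected number of phases spent in $D_j$ is at most $10\sqrt{n_j}$.

\textbf{Part 2.} Let $J$ be the set of odd indices or the set of even indices, whichever contributes at least half of $\sum_j\sqrt{n_j}$. For $j\in J$ we choose an independence system $\mathcal H_j$ on $D_j$. If $n_j$ exceeds a suitable absolute constant, we use Lemma \ref{lem:small} with the uniform distribution and $d=\lfloor c\sqrt{n_j}\rfloor$. Otherwise we use the power set of $D_j$. Let $H_j$ be the greedy set of $\mathcal H_j$, let $\Gamma_j$ be its operator, and let $d_j$ be least such that $\Gamma_j^{d_j}(\es)=H_j$. In the first case $d_j>c\sqrt{n_j}$ with probability at least $1/2$, and in the second case $d_j=1$. So $\Ex\,d_j\geq2c'\sqrt{n_j}$ for an absolute constant $c'>0$.

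For each $j\in J$ except the largest, pick $t_j\in D_{j+1}$. Declare $X\subseteq D$ independent if
\begin{itemize}
\item $X\cap D_j\in\mathcal H_j$ for all $j\in J$, and
\item whenever $t_j\in X$, the set $X\cap D_j$ is not maximal in $\mathcal H_j$, and $X$ misses $D_l$ for all $l\in J$ with $l>j$.
\end{itemize}
This family is closed under subsets. Non-maximality is witnessed by one further default, so the family has a nondeterministic circuit of polynomial size. Let $W$ encode it.

By induction over $J$, the greedy scan selects the maximal set $H_j$ in $D_j$ and then rejects $t_j$. Now let $R\subseteq G$ miss $D_l$ for all $l\in J$ with $l>j$, and suppose $R\cap D_j\neq H_j$. If $j$ is not the largest index in $J$, then $R+t_j$ is independent, so $\{t_j\}$ is an objection to every member of these later classes. Thus $\Gamma(R)$ misses them too. Moreover, an objection in $\mathcal H_j$ relative to $R\cap D_j$ is an objection in the whole system relative to $R$. Hence $\Gamma(R)\cap D_j\subseteq\Gamma_j(R\cap D_j)$.

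It follows that the iterates of $\Gamma$ complete the classes indexed by $J$ one after another, and spend at least $d_j$ rounds on $D_j$. A finished debate uses every rule of $G$, because $W$ is an encoding. By Lemma \ref{lem:gamma}, $\delta^*\geq\sum_{j\in J}d_j$, and we take expectations.
\end{proof}

\subsection{Prerequisites}

With prerequisites, delays accumulate along chains of subarguments. A linear lower bound then needs only conflicts between pairs of defaults. In this section the preference is that of Equation \ref{eq:pref}.

\begin{thm}\label{thm:linear}
For every positive multiple $n$ of $3$, there is a propositional PDT with $n$ defaults and empty priority such that $\delta^*>n/20$ for all but a fraction $e^{-n/3600}$ of linearisations.
\end{thm}
\begin{proof}
Let $n=3q$. For $1\leq i\leq q$, take atoms $u_i,v_i,w_i$ and the facts $\neg(u_i\wedge v_i)$ and $\neg(v_i\wedge w_i)$. Put $\alpha_i:=v_i\vee w_i$. \emph{Block} $i$ consists of three defaults with consequents $u_i,v_i,w_i$ and the common prerequisite $\alpha_{i-1}$, which is absent for $i=1$. We name each default by its consequent.

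The extension $E$ is generated by $W$ and a set of atoms. If the prerequisite of block $i$ is in $E$ and $v_i\notin E$, then $\neg w_i\notin E$, and so $w_i\in E$ because no default is active in $E$. By induction $\alpha_q\in E$. We also note:
\begin{quote}
$(*)$ An argument in a debate that concludes $\alpha_l$ uses $v_l$ or $w_l$.
\end{quote}
Indeed, the consequents of its rules lie in $E$, so making exactly these atoms true satisfies $W$, and hence satisfies $\alpha_l$.

Call block $i$ \emph{descending} if $w_i<^+v_i<^+u_i$. The same inequalities then hold for $<_{SP}$. We claim that if block $i$ is descending and $S_j$ uses only blocks before $i$, then $S_{j+1}$ uses neither $v_i$ nor $w_i$. By repeated use of $(*)$, it then uses no block after $i$ either.

Suppose instead that $A\in S_{j+1}$ has top rule $z\in\{v_i,w_i\}$. Put $z':=u_i$ if $z=v_i$, and $z':=v_i$ if $z=w_i$. Then $z<_{SP}z'$, and $A$ does not use $z'$ because $E$ is consistent. For $i>1$, take a minimal subargument of $A$ whose top rule lies in block $i$ or later. Its immediate subargument $A'$ uses only blocks before $i$, so by $(*)$ it concludes $\alpha_{i-1}$. For $i=1$ we omit $A'$.

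Let $B$ derive $\neg z$ from $[A'\Rightarrow z']$ and the facts. We have $DR(B)-DR(A)=\{z'\}$ and $z\in DR(A)-DR(B)$. So $B\not\prec A$, and $B$ defeats $A$. Apart from $z'$, the rules of $B$ and of $S_j$ belong to blocks before $i$ and have consequents in $E$. Different blocks do not conflict, so $B$ is compatible with $S_j$. This contradicts (D2) and proves the claim.

Let $i_1<\cdots<i_t$ be the descending blocks. By induction, for $1\leq j\leq t$ the set $S_j$ uses neither $v_{i_j}$, nor $w_{i_j}$, nor any later block. By $(*)$ it does not conclude $\alpha_q$, so $\delta^*>t$. Finally, $t$ is binomial with mean $q/6=n/18$, and the Chernoff bound with $\varepsilon=1/10$ gives $\Pr[t\leq n/20]\leq e^{-n/3600}$.
\end{proof}

\subsection{Summary}

Without prerequisites, each class of a modular priority contributes the square root of its size to the worst-case expected length, up to a constant factor. This holds both for Dung's iteration and for the fastest debate. With prerequisites, random linearisation and the discarding of arguments cannot improve the linear bound of \cite{YMR16} by more than a constant factor in the worst case.

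\section{Conclusions}\label{sec:conclusions}

We have measured how many rounds the argumentation semantics of \cite{YMR16} needs once ties are broken at random. In the worst case the answer is $\Theta(\sum_j\sqrt{n_j})$ for modular priorities without prerequisites (Theorem \ref{thm:modular}), and $\Omega(n)$ with prerequisites (Theorem \ref{thm:linear}). The lower bounds apply to every debate. They arise from consistent objections, so they cannot be removed by a different treatment of inconsistent arguments.

\subsection{Related Work}

Later work on PDL and argumentation studies which preferences and attacks represent the logic, for total priorities \cite{LOTV19} and for modular ones \cite{PS,PYCT25}. Our question concerns the length of the resulting exchange. The closest use of the iterates is by Bienvenu and Bourgaux \cite{BB20}, who propose a fixed number of iterations as an approximation to the grounded extension of a prioritised knowledge base. Theorem \ref{thm:slow} shows that, under general propositional constraints, even $c\sqrt n$ iterations can miss half of the extension for almost every total priority.

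When all minimal dependent sets are pairs, $\Gamma$ is the parallel greedy algorithm for maximal independent sets in a graph. Under a random order, Blelloch, Fineman and Shun \cite{BFS12} bounded its number of rounds by $O(\log^2n)$, and Fischer and Noever \cite{FN18} proved the tight bound $\Theta(\log n)$. We know of no published lower bound for $\Gamma$ under a random order that exceeds this logarithmic one. Related algorithms for hypergraphs are studied in \cite{BL90,Harris19}. Their removal of non-minimal edges is the counterpart of discarding incompatible arguments.

Karp, Upfal and Wigderson \cite{KUW88} find a maximal independent set of any independence system in $O(\sqrt n)$ expected rounds, and Section \ref{sec:upper} transfers their method to $\chi$. They also use staggered size thresholds to prove a lower bound of order $n^{1/3}$, up to logarithmic factors, for algorithms that make polynomially many independence queries. That bound does not apply to $\Gamma$, whose rounds inspect exponentially many sets. Our levels borrow the idea of staggered thresholds, and each family of holes is a random monotone formula in the style of Talagrand \cite{Talagrand96}. The barriers and the mixture of hole sizes are, to our knowledge, new.

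\subsection{Future Work}

For $d$ between $\sqrt{n/\ln n}$ and $c\sqrt n$, our bounds on the exponent in the fraction of fast linearisations differ by a factor $O(L)$, which is at most logarithmic. We have not closed this gap. For partial orders that are not modular, Theorem \ref{thm:slow} still gives a lower bound of $\Omega(\sqrt n)$, but we do not know which invariant of the order replaces $\sum_j\sqrt{n_j}$. Finally, the polynomial in Lemma \ref{lem:small} is obtained by averaging. An explicit slow theory would be of interest, especially one for which consistency can be checked in polynomial time.

\end{document}
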